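# The price of a covariate-dependent error distribution in testing the form of the conditional variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonparametric regression, tests for a parametric variance function based on squared pseudo residuals can keep their level when the error distribution changes with the covariate. If the errors are in fact identically distributed, these tests have efficiency at most a number $e\le1$ relative to the likelihood bound. Against a single direction no equally robust test does better. We show that this limit does not apply to omnibus testing. We determine the exact asymptotic maximin power of robust tests against location-scale alternatives in a Sobolev class, and the resulting efficiency is $\sqrt{e(2-e)}$. It is attained, without knowledge of the error law, by an asymptotically distribution free test which multiplies squared pseudo residuals by a second function of the pseudo residuals.

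## 1. Introduction

Suppose that we observe

$$Y_i=m(t_i)+\sigma(t_i)\varepsilon_i,\qquad t_i=\frac{i}{n+1},\quad i=1,\dots,n,\tag{1.1}$$

where the errors are independent with mean 0 and variance 1. A design generated by a positive continuous density reduces to this one by a change of time. The hypothesis of interest is

$$H_0:\ \sigma^2=\sigma_\theta^2:=\theta^Tg\quad\text{for some }\theta,\tag{1.2}$$

where $g$ is a given vector of $d$ functions.

The literature treats (1.2) under two kinds of assumptions. In the location-scale model the errors are identically distributed, and the whole distribution of the residuals can be used [see Dette, Neumeyer and Van Keilegom (2007) or Chown and Müller (2018)]. Dette and Hetzler (2008) instead allow the higher moments of $\varepsilon_i$ to depend on $t_i$. They obtain a distribution free test from a martingale transform of partial sums of squared pseudo residuals. Feng and Song (2026) treat the same broad null hypothesis for random designs.

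The broader hypothesis has a cost. Suppose that the errors happen to be identically distributed with fourth moment $m_4$. Sums of squared pseudo residuals then carry at most the information $I_0=1/(m_4-1)$ about $\log\sigma^2$, while the likelihood carries the Fisher information $I\ge I_0$. For any single direction of departure, $I_0$ is the efficiency bound of the broad model [see Chamberlain (1987) and Remark 4.2]. This suggests that a test valid in the broad model must give up the factor $e=I_0/I$.

We show that an omnibus test need not. Its exact information is

$$I^*=\sqrt{I_0(2I-I_0)}=I\sqrt{e(2-e)} .\tag{1.3}$$

The relative loss is thus of order $(1-e)^2$ instead of $1-e$. For Student errors with five degrees of freedom the necessary sample size is halved. The reason is that the part of the score orthogonal to $\varepsilon^2$ is no evidence against (1.2), since its mean is arbitrary under the null hypothesis. Under a location-scale alternative, however, it indicates where the variance is too large and where it is too small.

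Exact constants for $L^2$ alternatives in Gaussian white noise are due to Ermakov (1990) [see also Ingster and Suslina (2003)], and we use his weights. Quadratic statistics in squared pseudo residuals were studied by Dette and Munk (1998) and Dette (2002). Kotekal and Kundu (2025) found minimax rates, without constants, for testing homoscedasticity against rough variance functions. Brutsche and Riepl (2026) obtained a sharp constant for sup-norm alternatives with Gaussian observations, where $e=1$.

Our statistic has a relative in the theory of weak instruments, where a moment restriction is multiplied by an estimated first stage [see Andrews, Moreira and Stock (2006) or Lim, Wang and Zhang (2024)]. Our variance estimate has the jackknife form of Chao et al. (2012). We are not aware of an earlier occurrence of (1.3), or of an exact maximin power for (1.2) with non-normal errors.

Section 2 states the main result. Section 3 constructs the test, and Section 4 shows that it cannot be improved. Section 5 contains examples, and a limit theorem for bilinear forms is proved in the appendix.

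## 2. The testing problem and its exact power

Fix $\gamma\in(\frac14,1)$, $p\in(4,8]$ and $C_0<\infty$. The components of $g$ are linearly independent and Hölder continuous of order $\gamma$. The parameter $\theta$ ranges over a compact convex set $\Theta$ on which $\sigma^2_\theta$ is strictly positive. Throughout we assume

$$|m(x)-m(y)|\le C_0|x-y|^\gamma,\qquad E|\varepsilon_i|^p\le C_0 .\tag{2.1}$$

Let $\mathcal P$ be the set of laws with mean 0, variance 1 and $p$th absolute moment at most $C_0$. The symbol $\|\cdot\|$ denotes the norm of $L^2[0,1]$ or the Euclidean norm, and $\|\cdot\|_P$ is the norm of $L^2(P)$.

The null hypothesis $\mathcal H_0$ consists of all models (1.1) satisfying (2.1) and (1.2) with $\theta\in\Theta$. The law of $\varepsilon_i$ may depend on $i$ and $n$ in any way.

Fix an integer $s\ge1$ and $L>0$. For $P\in\mathcal P$, the alternative $\mathcal H_1(P)$ consists of all models satisfying (2.1) with i.i.d. errors of law $P$ and $\sigma^2=\sigma_\theta^2(1+h)$, where $\theta\in\Theta$ and

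$$\int_0^1\frac{hg}{\sigma_\theta^2}=0,\qquad \|h^{(s)}\|\le L,\qquad \|h\|\ge\rho_n,\qquad \|h\|_\infty\le\frac1{\log n}.\tag{2.2}$$

The first condition says that $h$ is orthogonal to the directions of the null model. The radius $\rho_n$ is chosen such that

$$n\rho_n^2\sqrt{\frac{2s+1}{(4s+1)J_n}}\to\Delta\in(0,\infty),\qquad\text{where } J_n=\frac1\pi\Big(\frac{(4s+1)L^2}{\rho_n^2}\Big)^{1/(2s)} .\tag{2.3}$$

Hence $\rho_n\asymp n^{-2s/(4s+1)}$ and $J_n\asymp n^{2/(4s+1)}$. The left side of (2.3) is linear in $n$ for a given radius, so factors multiplying $\Delta$ compare as sample sizes do.

We call $P\in\mathcal P$ *regular* if its $p$th absolute moment is less than $C_0$ and the following condition holds.

**(R)** $P$ has a positive, locally absolutely continuous density $f$, and the scores $\ell_1(x)=-\frac12(1+xf'(x)/f(x))$ and $\ell_2=-f'/f$ belong to $L^2(P)$. Let $a_P$ be the number for which $\ell=\ell_1+a_P\ell_2$ is orthogonal to $\ell_2$. Then the law $P_u$ of $a_Pu+\sqrt{1+u}\,\varepsilon$ satisfies $\|dP_u/dP-1-u\ell\|_P=O(u^2)$ as $u\to0$.

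Condition (R) holds for the normal, Laplace, logistic and Student laws and for finite normal mixtures. We put

$$I=E\ell^2(\varepsilon),\qquad I_0=1/(E\varepsilon^4-1),$$

and define $I^*$ by (1.3). Integration by parts gives

$$E[\chi\ell_1]=\tfrac12E[\varepsilon\chi'(\varepsilon)],\qquad E[\chi\ell_2]=E\chi'(\varepsilon)\tag{2.4}$$

for $\chi\in C_c^\infty(\mathbb R)$ and, after a cut-off, for $\chi=1,x,x^2$. In particular $E[\ell(\varepsilon^2-1)]=1$, and so $I\ge I_0$.

Equality forces $(x+2a_P)f'/f$ to be a quadratic polynomial. Since $f$ is positive and continuous, $f'/f$ must then be linear. Thus $I_0<I^*<I$ for every regular law except the normal one.

Let $\alpha\in(0,1)$ and $c_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2.1.**

*(i) There are randomized tests $\Psi_n$, not depending on $P$, such that $\sup_{\mathcal H_0}|E\Psi_n-\alpha|\to0$ and, for every regular $P$,*

$$\liminf_{n\to\infty}\inf_{\mathcal H_1(P)}E\Psi_n\ge\Phi(\Delta I^*-c_\alpha).$$

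*(ii) If $P$ is regular and $\Psi_n$ are any tests with $\limsup_n\sup_{\mathcal H_0}E\Psi_n\le\alpha$, then*

$$\limsup_{n\to\infty}\inf_{\mathcal H_1(P)}E\Psi_n\le\Phi(\Delta I^*-c_\alpha).$$

**Remark 2.2.** The null models used to prove (ii) have third and fourth moments which are Hölder continuous of order $\gamma$ in $t$. The bound therefore also applies to tests which are valid only under the smoothness assumptions of Dette and Hetzler (2008).

We need one classical fact [see Naimark (1967) or Nussbaum (1985)]. Consider the problem $(-1)^s\phi^{(2s)}=\nu\phi$ on $[0,1]$, with $\phi^{(s)},\dots,\phi^{(2s-1)}$ vanishing at both endpoints. It has an orthonormal basis of smooth eigenfunctions $\phi_j$. The eigenvalues satisfy $0=\nu_1=\dots=\nu_s<\nu_{s+1}\le\dots$ and $\nu_j\sim(\pi j)^{2s}$. For every $h$ in the Sobolev space of order $s$,

$$\|h^{(s)}\|^2=\sum_j\nu_j\langle h,\phi_j\rangle^2 .\tag{2.5}$$

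## 3. A test based on products of pseudo residuals

Fix tuning parameters $\tau=(b,M,\psi)$, with integers $b,M\ge2$ and $\psi\in C_c^\infty(\mathbb R)$. Constants $c,C>0$ may depend on $\tau$ and on the fixed quantities of Section 2, but not on the model. Put

$$n_0=\lceil\log n\rceil,\qquad B=\lceil J_n/M\rceil,\qquad q=\lfloor (n-n_0)/(bB)\rfloor,\qquad N=Bq .$$

We set the first $n_0$ observations aside and form $N$ consecutive *groups* $G_1,\dots,G_N$ of $b$ indices each. Then $|t_i-k/N|\le CB/n$ for $i\in G_k$. The groups are collected into $B$ consecutive *blocks* of $q$ groups each.

For $i\in G_k$ let $R_i=Y_i-b^{-1}\sum_{j\in G_k}Y_j$. Up to normalization, this is a pseudo residual of order $b-1$. Define

$$S_k^2=\frac1{b-1}\sum_{i\in G_k}R_i^2,\qquad \bar g_k=\frac1b\sum_{i\in G_k}g(t_i).$$

Let $\hat\theta$ be the least squares coefficient in the regression of $S_k^2$ on $\bar g_k$. Round its coordinates to $n^{-1/3}\lfloor n^{1/3}\hat\theta_j+U_j\rfloor$, where the $U_j$ are independent and uniform on $[0,1]$. Let $\tilde\theta$ be the point of $\Theta$ nearest to the rounded vector. With $v_k=\tilde\theta^T\bar g_k$ and independent random signs $\xi_k$, put

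$$y_k=\frac{S_k^2}{v_k},\qquad z_k=\frac1b\sum_{i\in G_k}\psi\Big(\frac{R_i}{\sqrt{v_k}}\Big)+\frac{\xi_k}b .$$

The signs only serve to exclude a degenerate variance.

Let $Q$ be the orthogonal projection of $\mathbb R^N$ onto the space of vectors $(\vartheta^T\bar g_k/v_k)_k$, $\vartheta\in\mathbb R^d$, and let $\Pi=\mathrm{Id}-Q$. Like the martingale transform, $\Pi$ annihilates the parametric part. It also annihilates constant vectors. By the linear independence of the components of $g$, the entries of $Q$ are $O(1/N)$.

Next put $\lambda_j=(1-\nu_j/(\pi M)^{2s})_+$. As $M\to\infty$,

$$\Lambda_M:=\frac1M\sum_j\lambda_j^2\to\Lambda_\infty:=\int_0^1(1-x^{2s})^2dx=\frac{8s^2}{(2s+1)(4s+1)} .$$

Let $K$ be the block diagonal $N\times N$ matrix whose $B$ blocks have zero diagonal and off-diagonal entries $q^{-1}\sum_j\lambda_j\phi_j(k/q)\phi_j(l/q)$, for $1\le k\ne l\le q$. Then

$$|K_{kl}|\le C/q,\qquad \operatorname{tr}K^2\sim BM\Lambda_M ,\tag{3.1}$$

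and $K$ is bounded in the Euclidean and in the maximum norm.

With $\hat y=\Pi y$, $\hat z=\Pi z$ and $A=\Pi K\hat z$, the test statistic is $T_\tau=U/\sqrt{\hat V}$, where

$$U=\hat y^TK\hat z,\qquad \hat V=\sum_k\hat y_k^2A_k^2+\sum_{k,l}K_{kl}^2\,\hat y_k\hat z_k\,\hat y_l\hat z_l .$$

We put $T_\tau=0$ if $\hat V\le0$.

To describe the power, let $y^\circ,z^\circ$ be the variables of one group when $m=0$, $\sigma=v_k=1$ and the errors are i.i.d. with law $P$. Let $\bar\varepsilon$ be the mean of the errors in this group. Define

$$\kappa=\tfrac12E[(\varepsilon_1-\bar\varepsilon)\psi'(\varepsilon_1-\bar\varepsilon)],\qquad v^\circ=\operatorname{Var}y^\circ\operatorname{Var}z^\circ+\operatorname{Cov}^2(y^\circ,z^\circ),$$

$$\mathcal I_\tau(P)=\frac\kappa b\sqrt{\frac{2\Lambda_\infty}{\Lambda_Mv^\circ}} .$$

**Theorem 3.1.** *Let $\tau$ be fixed.*

*(a) The distribution of $T_\tau$ converges to $N(0,1)$, uniformly over $\mathcal H_0$.*

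*(b) For every $c_0>0$, uniformly over all $P\in\mathcal P$ with $\mathcal I_\tau(P)\ge c_0$,*

$$\inf_{\mathcal H_1(P)}\Pr(T_\tau>c_\alpha)\ge\Phi(\Delta\,\mathcal I_\tau(P)-c_\alpha)-o(1).$$

The proof rests on the following lemma, in which $\tilde\theta$ is replaced by a non-random point of $\Theta$. The pairs $(y_k,z_k)$ are then independent. Write

$$\eta=y-Ey,\quad\zeta=z-Ez,\quad\delta=\Pi Ey,\quad\mu=\Pi Ez,\quad w=\Pi K\mu,$$

$$V=\sum_{k,l}K_{kl}^2\big(E\eta_k^2\,E\zeta_l^2+E[\eta_k\zeta_k]\,E[\eta_l\zeta_l]\big)+\sum_kw_k^2E\eta_k^2 .$$

**Lemma 3.2.** *Consider any sequence of models in $\mathcal H_0$ or in $\mathcal H_1(P_n)$, $P_n\in\mathcal P$, and any non-random $\tilde\theta=\tilde\theta_n\in\Theta$ such that $\|\delta\|_\infty\to0$. Then $V\asymp B+\|w\|^2$, $\hat V/V\to1$ in probability, and*

$$U=\delta^Tw+\sqrt V\,Z_n+O_p(1+\|\delta\|),\qquad Z_n\xrightarrow{\mathcal D}N(0,1).$$

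The lemma is proved in the appendix.

**Proof of Theorem 3.1.** We argue along an arbitrary sequence of models, which gives the uniformity.

*Step 1: the preliminary estimate.* We have $E\|\hat\theta-E\hat\theta\|=O(n^{-1/2})$. Rounding $\hat\theta$ and $E\hat\theta$ with the same $U_j$ therefore gives different results with probability $O(n^{1/3-1/2})$. We may condition on the $U_j$ and treat $\tilde\theta$ as non-random, with

$$\|\tilde\theta-\theta\|\le\|E\hat\theta-\theta\|+Cn^{-1/3}.$$

By (2.1),

$$ES_k^2=\frac1b\sum_{i\in G_k}\sigma^2(t_i)+O(n^{-2\gamma}),\qquad\text{where } n^{-2\gamma}=o(n^{-1/2}).\tag{3.2}$$

*Step 2: the null hypothesis.* By (3.2), $Ey$ differs from the vector $(\theta^T\bar g_k/v_k)_k$ by a vector of norm $o(1)$. Hence $\|\delta\|\to0$ and $|\delta^Tw|\le\|\delta\|\|w\|=o(\sqrt V)$. Lemma 3.2 gives (a).

*Step 3: expectations under the alternative.* Define

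$$\mathbf h_k=N\int_{(k-1)/N}^{k/N}h,\qquad x_n=N\|h\|^2 .$$

Then $\|\mathbf h\|^2\le x_n$, and $x_n\ge c\sqrt B$ by (2.3). The conditions (2.2) imply $\|h'\|\le C$. By the Cauchy–Schwarz inequality,

$$\sum_k\max_{i\in G_k}|h(t_i)-\mathbf h_k|^2\le\frac{CB}n\sum_k\int_{|t-k/N|\le CB/n}h'^2\le\frac{CB^2}n\to0 .\tag{3.3}$$

Together with (3.2) and Step 1, this gives $\|\tilde\theta-\theta\|\le C(\|h\|+n^{-1/3})$.

Put $u_i=\sigma^2(t_i)/v_k-1$ for $i\in G_k$, and let $\bar u_k$ be the mean of these numbers. Then $\bar u=\mathbf r+\mathbf h^*$, where

$$\mathbf r_k=\frac{(\theta-\tilde\theta)^T\bar g_k}{v_k},\qquad \mathbf h_k^*=\frac1b\sum_{i\in G_k}\frac{\sigma_\theta^2(t_i)}{v_k}\,h(t_i).$$

We have $\Pi\mathbf r=0$ and $\|\mathbf r\|_\infty^2=o(\|h\|)$. Moreover, $\|\mathbf h^*\|_\infty\to0$, and $\|\mathbf h^*-\mathbf h\|=o(\sqrt{x_n})$ by (3.3). Consequently the vector $(\bar u_k^2)_k$ has norm $o(\sqrt{x_n})$.

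The step function with values $\bar g_k/v_k$ differs from $g/\sigma_\theta^2$ by $o(1)$ uniformly. The orthogonality condition in (2.2) therefore gives $\|Q\mathbf h\|=o(\sqrt{x_n})$.

By (3.2), $Ey_k=1+\bar u_k+o(n^{-1/2})$. To expand $Ez_k$, regard it as a function of the $u_i$ and of the deviations of $m(t_i)/\sqrt{v_k}$ from their group mean, $i\in G_k$. This function is symmetric in $i$ and has bounded second derivatives near the origin. The deviations sum to zero, so they contribute no linear term. They are $O(n^{-\gamma})$, and $u_i-\bar u_k=O(n^{-\gamma}+n^{-1/2})$. Taylor's formula yields

$$Ez_k=Ez^\circ+\kappa\bar u_k+O(\bar u_k^2)+o(n^{-1/2}).$$

Applying $\Pi$, we obtain $\|\delta\|_\infty\to0$ and

$$\|\delta-\mathbf h\|+\|\mu-\kappa\mathbf h\|=o(\sqrt{x_n}).\tag{3.4}$$

*Step 4: the power.* Let $\mathbb K$ be the operator on $L^2[0,1]$ which acts as $\sum_j\lambda_j\phi_j\otimes\phi_j$ on each interval $[(a-1)/B,a/B]$, after rescaling that interval to $[0,1]$. The $\phi_j$ are smooth, so comparing kernels gives

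$$\mathbf h^TK\mathbf h=N\langle\mathbb Kh,h\rangle+O(x_n/q).$$

We apply (2.5) on each interval and use $\lambda_j\ge1-\nu_j/(\pi M)^{2s}$ and $MB\ge J_n$. This gives

$$\langle\mathbb Kh,h\rangle\ge\|h\|^2-\frac{L^2}{(\pi MB)^{2s}}\ge\frac{4s}{4s+1}\|h\|^2 .$$

The condition $\mathcal I_\tau(P)\ge c_0$ keeps $\kappa$ bounded away from zero. By (3.4),

$$\delta^Tw=\delta^TK\mu\ge\kappa x_n\Big(\frac{4s}{4s+1}-o(1)\Big),\qquad\|\delta\|^2+\|w\|^2\le Cx_n .$$

Passing to subsequences, we may assume that $x_n\ge cB$ or that $x_n/B\to0$. In the first case Lemma 3.2 shows that $T_\tau\to\infty$ in probability.

In the second case, note that the variances and the covariance of $(y_k,z_k)$ differ from those of $(y^\circ,z^\circ)$ by $o(1)$, uniformly in $k$. Hence $V\sim J_n\Lambda_Mv^\circ$ by (3.1), and $\|\delta\|=o(\sqrt V)$. Since $x_n\ge N\rho_n^2\sim n\rho_n^2/b$, condition (2.3) gives

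$$\delta^Tw/\sqrt V\ge\Delta\,\mathcal I_\tau(P)-o(1).$$

Lemma 3.2 now proves (b). $\Box$

**Proof of Theorem 2.1(i).** We first optimize over $\tau$. Fix $\psi$ and put $\psi_*(x)=\psi(x)-E\psi(\varepsilon)-xE\psi'(\varepsilon)$. A Taylor expansion in $\bar\varepsilon$ shows that, as $b\to\infty$,

$$\sqrt b\,(z^\circ-Ez^\circ)=b^{-1/2}\sum_{i=1}^b\psi_*(\varepsilon_i)+o(1),\qquad \sqrt b\,(y^\circ-1)=b^{-1/2}\sum_{i=1}^b(\varepsilon_i^2-1)+o(1),$$

where the remainders tend to zero in $L^2$. If $\psi_*\neq0$ in $L^2(P)$, it follows that

$$\lim_{b,M\to\infty}\mathcal I_\tau(P)=\frac{\sqrt2\cdot\frac12E[\varepsilon\psi'(\varepsilon)]}{\sqrt{I_0^{-1}E\psi_*^2+(E[\varepsilon^2\psi_*])^2}} .\tag{3.5}$$

Let $P$ be regular, and let $\psi$ tend in $L^2(P)$ to

$$\psi_0(x)=2\ell(x)-I_0(x^2-1).$$

The function $\psi_0$ is orthogonal to $1$ and $\ell_2$. By (2.4), $\psi_*\to\psi_0$ and $\frac12E[\varepsilon\psi']\to E[\psi_0\ell_1]=2I-I_0$. Also $E\psi_0^2=4I-3I_0$ and $E[\varepsilon^2\psi_0]=1$. Thus (3.5) tends to

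$$\frac{\sqrt2\,(2I-I_0)}{\sqrt{4I/I_0-2}}=I^* .$$

Let $\tau_1,\tau_2,\dots$ enumerate all triples $(b,M,\psi)$ with $\psi$ in a countable subset of $C_c^\infty(\mathbb R)$ which is dense for uniform convergence of $\psi$ and $\psi'$. We have shown that $\sup_j\mathcal I_{\tau_j}(P)\ge I^*$ for every regular $P$.

It remains to choose $\tau$ from the data. Let $\hat P$ be the empirical law of $Y_1,\dots,Y_{n_0}$, standardized to mean 0 and variance 1. If these observations all coincide, choose $\hat P\in\mathcal P$ arbitrarily.

Under $\mathcal H_1(P)$, the functions $m$ and $\sigma$ vary by $o(1)$ over these $n_0$ points. The functional $\mathcal I_\tau$ is continuous under weak convergence together with convergence of fourth moments. Since $p>4$, the set $\mathcal P$ is compact for this convergence. The law of large numbers therefore gives

$$\mathcal I_\tau(\hat P)-\mathcal I_\tau(P)\to0$$

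in probability, uniformly over $P\in\mathcal P$ and $\mathcal H_1(P)$.

By a diagonal argument there is a sequence $j_n\to\infty$, not depending on $P$, such that this convergence and both parts of Theorem 3.1, with $c_0=1/j_n$, hold simultaneously for $\tau_1,\dots,\tau_{j_n}$. Let $\hat\tau$ maximize $\mathcal I_{\tau_j}(\hat P)$ over $j\le j_n$, and put

$$\Psi_n=1\{T_{\hat\tau}>c_\alpha\}.$$

None of the statistics $T_\tau$ uses the first $n_0$ observations, so we may condition on $\hat\tau$. The statement on the level follows. Under $\mathcal H_1(P)$,

$$\mathcal I_{\hat\tau}(P)\ge\max_{j\le j_n}\mathcal I_{\tau_j}(P)-o_p(1),$$

which gives the statement on the power. $\Box$

## 4. The least favourable null hypothesis

The lower bound uses the same random function $h$ under both hypotheses. Under the alternative it changes the scale. Under the null hypothesis it changes the error law in the same way as far as possible, while the variance stays fixed.

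The functions $\chi_j=\phi_{j+s}^{(s)}/\sqrt{\nu_{j+s}}$ are orthonormal and satisfy $\int\chi_i^{(s)}\chi_j^{(s)}=\nu_{j+s}1\{i=j\}$. They vanish at both endpoints together with their first $s-1$ derivatives.

Fix $\epsilon\in(0,1)$ and $M\ge2$. In this section put $B=\lceil(1-\epsilon)J_n/M\rceil$ and

$$d_j=1-(j/M)^{2s},\qquad c_j^2=\frac{(1+\epsilon)\rho_n^2\,d_j}{B\sum_{l\le M}d_l},\qquad j=1,\dots,M.$$

With independent random signs $\omega_{aj}$, define

$$h(t)=\sqrt B\sum_{j\le M}c_j\omega_{aj}\chi_j(Bt-a+1),\qquad t\in\Big[\frac{a-1}B,\frac aB\Big),\quad a=1,\dots,B.\tag{4.1}$$

Then $\|h\|^2=(1+\epsilon)\rho_n^2$ and $\|h\|_\infty\le C\rho_n$. The Hölder constant of $h$ of order $\gamma$ is $O(\rho_nB^\gamma)=o(1)$.

Let first $n\to\infty$ and then $M\to\infty$. Riemann sums and (2.3) give

$$\|h^{(s)}\|^2=B^{2s+1}\sum_jc_j^2\nu_{j+s}\to(1+\epsilon)(1-\epsilon)^{2s}L^2<L^2,$$

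$$\Delta_{\epsilon,M}^2:=\lim_n\frac{n^2B}2\sum_jc_j^4\to\frac{(1+\epsilon)^2}{1-\epsilon}\Delta^2 .\tag{4.2}$$

We take $M$ so large that $\lim_n\|h^{(s)}\|<L$.

**Lemma 4.1.** *For $j=0,1$ let $P_u^{(j)}$ be laws with $\|dP_u^{(j)}/dP-1-u\ell^{(j)}\|_P=O(u^2)$. Let $\mathbb Q_j$ be the law of $X_1,\dots,X_n$ when $h$ is drawn from (4.1) and, given $h$, the $X_i$ are independent with laws $P^{(j)}_{h(t_i)}$. If $\limsup_n\mathbb Q_0\Psi_n\le\alpha$, then $\limsup_n\mathbb Q_1\Psi_n\le\Phi(D-c_\alpha)$, where*

$$D^2=\Delta_{\epsilon,M}^2\Big(\|\ell^{(1)}\|_P^4-2\big(E\ell^{(0)}\ell^{(1)}\big)^2+\|\ell^{(0)}\|_P^4\Big).$$

**Proof.** We work under $P^n$ and omit the index $j$ where possible. The likelihood ratio $d\mathbb Q/dP^n$ is a product of $B$ independent factors

$$L_a=E_\omega\prod_i\frac{dP_{h(t_i)}}{dP}(X_i).$$

The product runs over the $n_a\sim n/B$ design points in the $a$th interval. By (2.3), $n_a\rho_n^2\asymp B^{-1/2}$.

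Write each density ratio as one plus a centred term of norm $O(\rho_n)$, and expand the product. This gives an orthogonal decomposition $L_a-1=\sum_{k\ge1}H_k$, where $H_k$ collects the products of $k$ centred terms. We have

$$\sum_{k\ge3}EH_k^2\le\sum_{k\ge3}\frac{(Cn_a\rho_n^2)^k}{k!}=O(B^{-3/2}).$$

Since $E_\omega h=0$, we also have $EH_1^2\le Cn_a\rho_n^4=o(1/B)$. Finally, $H_2$ differs from

$$W_a=\sum_{i<l}\Gamma_{il}\,\ell(X_i)\ell(X_l),\qquad\Gamma_{il}=E_\omega[h(t_i)h(t_l)],$$

by a term with second moment at most $Cn_a^2\rho_n^6=o(1/B)$. Thus $E(L_a-1-W_a)^2=o(1/B)$, uniformly in $a$.

By Riemann sums and the orthonormality of the $\chi_j$, we have $\sum_a\sum_{i<l}\Gamma_{il}^2\to\Delta_{\epsilon,M}^2$. Therefore

$$\sum_aE\big[W_a^{(j)}W_a^{(k)}\big]\to\Sigma_{jk}:=\Delta_{\epsilon,M}^2\big(E\ell^{(j)}\ell^{(k)}\big)^2 .$$

If $\ell$ is bounded, Burkholder's inequality gives $EW_a^4\le C/B^2$. Approximating a general $\ell$ in $L^2(P)$ by bounded centred functions shows that the variables $BW_a^2$ are uniformly integrable.

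The Lindeberg condition therefore holds for the $L_a-1$. Expanding the logarithm, we find that the pair $(\log d\mathbb Q_j/dP^n)_{j=0,1}$ converges in law to $(N_j-\Sigma_{jj}/2)_{j=0,1}$, where $(N_0,N_1)$ is centred normal with covariance $\Sigma$.

The limits of the likelihood ratios have mean one, so the likelihood ratios are uniformly integrable. For every $c>0$,

$$\mathbb Q_1\Psi_n\le c\,\mathbb Q_0\Psi_n+E\Big(\frac{d\mathbb Q_1}{dP^n}-c\,\frac{d\mathbb Q_0}{dP^n}\Big)_+ .$$

Pass to the limit and minimize over $c$. The result is the Neyman–Pearson power in the limiting Gaussian problem, which is $\Phi(D-c_\alpha)$ with $D^2=\operatorname{Var}(N_1-N_0)$. $\Box$

**Proof of Theorem 2.1(ii).** Fix $\theta\in\Theta$ and put $X_i=Y_i/\sigma_\theta(t_i)$.

*The alternative.* Take $P_u^{(1)}=P_u$ from (R), so that $\ell^{(1)}=\ell$. The function (4.1) needs a small correction to satisfy the orthogonality condition. Choose a vector $\mathbf p$ of polynomials with $\int\mathbf p\,g^T/\sigma_\theta^2=\mathrm{Id}$, and put

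$$\beta=\int hg/\sigma_\theta^2,\qquad h^\circ=h-\beta^T\mathbf p .$$

By Bessel's inequality, $E\|\beta\|^2\le C\max_jc_j^2\le C\rho_n^2/B$. Hence $\|\beta\|\le\rho_nB^{-1/3}$ with probability tending to one.

On this event and for large $n$, the function $h^\circ$ satisfies (2.2). The model with $m=a_P\sigma_\theta h^\circ$ and $\sigma^2=\sigma_\theta^2(1+h^\circ)$ then belongs to $\mathcal H_1(P)$, and in this model $X_i$ has law $P_{h^\circ(t_i)}$.

The Fisher informations for location and scale are finite, so the Hellinger distance between $P_u$ and $P_v$ is $O(|u-v|)$. Since $n\|\beta\|^2=O(B^{-1/6})$, replacing $h^\circ$ by $h$ changes the law of the sample by $o(1)$ in total variation. Consequently

$$\inf_{\mathcal H_1(P)}E\Psi_n\le\mathbb Q_1\Psi_n+o(1).$$

*The null hypothesis.* The functions $1,x,x^2$ are linearly independent in $L^2(P)$. There is therefore a bounded $\varphi_0$ with $E\varphi_0=E[\varepsilon\varphi_0]=0$ and $E[\varepsilon^2\varphi_0]=1$. For bounded $\varphi$ with $E\varphi=0$ and small $u$, the law

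$$\big(1+u\varphi+u^2(E[\varepsilon\varphi])^2\varphi_0\big)\,dP\tag{4.3}$$

has mean $uE[\varepsilon\varphi]$ and variance $1+uE[\varepsilon^2\varphi]$.

Take (4.3) as $P_u^{(0)}$, with $E[\varepsilon^2\varphi]=0$. For every realization of $h$, the resulting model has variance function exactly $\sigma_\theta^2$ and regression function $E[\varepsilon\varphi]\,\sigma_\theta h$. It satisfies (2.1) for large $n$, and its third and fourth central moments are polynomials in $h(t)$. Thus $\mathbb Q_0$ is a mixture over $\mathcal H_0$, and Lemma 4.1 applies with $\ell^{(0)}=\varphi$.

Bounded functions orthogonal to $1$ and $x^2$ are dense in the orthogonal complement of these two functions. We may therefore let $\varphi$ tend in $L^2(P)$ to

$$\varphi_*=\ell-I_0(x^2-1).$$

We have $E\varphi_*^2=E[\varphi_*\ell]=I-I_0$. The bracket in Lemma 4.1 therefore tends to

$$I^2-(I-I_0)^2=(I^*)^2 .$$

Letting $M\to\infty$ and then $\epsilon\to0$ in (4.2) completes the proof. $\Box$

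**Remark 4.2.** The same construction gives three benchmarks.

(a) Taking $P_u^{(0)}=P$ gives the bound $\Phi(\Delta I-c_\alpha)$. It applies even to tests whose level is required only for i.i.d. errors with law $P$.

(b) Suppose that the error law may also vary with $i$ under the alternative, however close it stays to $P$. Take $P_u^{(0)}=P$, and let $P^{(1)}_u$ be (4.3) with $E[\varepsilon^2\varphi]=1$ and $\varphi\to I_0(x^2-1)$. This gives the bound $\Phi(\Delta I_0-c_\alpha)$. The value $I_0$ is also the limit of (3.5) as $\psi$ approximates $x^2$, that is, for the quadratic statistic in squared pseudo residuals.

(c) For one fixed smooth $h$, compare the laws $P_u$ and (4.3) at $u=h(t_i)/\sqrt n$, with $\varphi\to\varphi_*$. The difference of the scores tends to $I_0(x^2-1)$, which has squared norm $I_0$. By local asymptotic normality, no test valid on $\mathcal H_0$ has limiting power above $\Phi(\sqrt{I_0}\,\|h\|-c_\alpha)$. The gain in Theorem 2.1 therefore cannot be seen one direction at a time.

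## 5. Examples

For Student errors with $\nu>4$ degrees of freedom, $I=\nu/(2(\nu+3))$ and $I_0=(\nu-4)/(2(\nu-1))$. For Laplace errors, $I=1/4$ and $I_0=1/5$. For logistic errors, $I=(3+\pi^2)/36$ and $I_0=5/16$. Table 5.1 lists the resulting efficiencies.

| Error law | $I_0/I$ (squared pseudo residuals) | $I^*/I$ (optimal test) |
|---|---|---|
| normal | 1 | 1 |
| logistic | 0.874 | 0.992 |
| $t_9$ | 0.833 | 0.986 |
| Laplace | 0.800 | 0.980 |
| $t_6$ | 0.600 | 0.917 |
| $t_5$ | 0.400 | 0.800 |

**Table 5.1.** *Asymptotic efficiencies relative to the location-scale bound of Remark 4.2(a).*

For $t_5$ errors $I^*=2I_0$. At level 5%, a separation at which the information $I_0$ gives power 0.50 is detected with power 0.95.

For irregular laws the gain can be unbounded. Let $P$ be uniform on $[-\sqrt3,\sqrt3]$. Take an even $\psi$ which vanishes on $[-\sqrt3+\epsilon,\sqrt3-\epsilon]$ and increases to 1 at $\pm\sqrt3$. As $\epsilon\to0$, the numerator of (3.5) stays bounded away from zero, while the denominator is $O(\sqrt\epsilon)$. The test of Theorem 2.1(i) then has power tending to one for every $\Delta>0$, and it still keeps its level over all of $\mathcal H_0$.

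These results are asymptotic, and we make no claim about small samples. The test uses $s$, $L$ and $\rho_n$, and its power guarantee concerns the local location-scale alternatives (2.2). By Remark 4.2(b), some restriction on the errors under the alternative is necessary for any improvement on $I_0$.

## 6. Appendix: Proof of Lemma 3.2

We have $|\zeta_k|\le C$ and $E|\eta_k|^{p/2}\le C$. The entries of $Q$ are $O(1/N)$, so

$$\|Qx\|_\infty\le C\min\big(\|x\|_\infty,\,N^{-1/2}\|Qx\|\big).\tag{6.1}$$

In particular, $\|\mu\|_\infty+\|w\|_\infty\le C$.

*The order of $V$.* The diagonal of $K$ vanishes, so $\eta^Tw$ and $\eta^TK\zeta$ are uncorrelated and $V$ is the variance of their sum. The statistic $S_k^2$ contains the term

$$-\frac2{b(b-1)}\sum_{i<j}\sigma(t_i)\sigma(t_j)\varepsilon_i\varepsilon_j,$$

which is uncorrelated with its remaining terms. Hence $E\eta_k^2\ge c$. The part $\eta^TK\xi/b$ of $\eta^TK\zeta$ is uncorrelated with the rest, and its variance is at least $c\operatorname{tr}K^2$. With (3.1) this proves $V\asymp B+\|w\|^2$.

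*A law of large numbers.* Let $w_{(a)}$ be the part of $w$ in block $a$. Suppose that $F_a$ depends only on block $a$ and has $L^{p/4}$ norm at most $C(1+\|w_{(a)}\|)$. Since $1<p/4\le2$, the inequality of von Bahr and Esseen (1965) gives

$$E\Big|\sum_a(F_a-EF_a)\Big|^{p/4}\le C(B+\|w\|^2)\le CV,\qquad\text{so}\qquad\sum_a(F_a-EF_a)=o_p(V).\tag{6.2}$$

Applied to individual groups, the same inequality gives

$$\sum_kw_k^2(\eta_k^2-E\eta_k^2)=o_p(V).\tag{6.3}$$

*The statistic $U$.* The vectors $Q\eta$, $Q\zeta$, $QK\eta$ and $QK\Pi\zeta$ have norm $O_p(1)$. Indeed, each is the image of a centred vector with bounded covariance matrix under a bounded matrix of rank at most $d$. Also $\delta^TK\Pi\zeta=O_p(\|\delta\|)$. Using $\Pi K\Pi=K-KQ-QK\Pi$, we obtain

$$U=(\delta+\Pi\eta)^TK(\mu+\Pi\zeta)=\delta^Tw+\eta^Tw+\eta^TK\zeta+O_p(1+\|\delta\|).$$

Write $\eta^Tw+\eta^TK\zeta=\sum_kD_k$ with the martingale differences

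$$D_k=\eta_k(w_k+\zeta_k^-)+\zeta_k\eta_k^-,\qquad\zeta_k^-=\sum_{l<k}K_{kl}\zeta_l,\qquad\eta_k^-=\sum_{l<k}K_{kl}\eta_l .$$

By the Marcinkiewicz–Zygmund inequality, $\zeta_k^-$, $\eta_k^-$ and $(K\zeta)_k$ have $L^{p/2}$ norm $O(q^{-1/2})$. Therefore

$$\sum_kE|D_k|^{p/2}\le C(\|w\|^2+Nq^{-p/4})\le CV=o(V^{p/4}).$$

The conditional variance of $D_k$ is $w_k^2E\eta_k^2$ plus a term whose $L^{p/4}$ norm is $O(|w_k|q^{-1/2}+q^{-1})$. The block sums of these terms satisfy the condition for (6.2). The conditional variances thus add up to $V+o_p(V)$. The martingale central limit theorem [see Hall and Heyde (1980), Corollary 3.1] shows that $Z_n=\sum_kD_k/\sqrt V$ is asymptotically standard normal.

*The estimate $\hat V$.* By (6.1) and the assumption $\|\delta\|_\infty\to0$,

$$\|\hat y-\eta\|_\infty=o_p(1),\qquad\|\hat z-\zeta-\mu\|_\infty=o_p(1),\qquad\|A-w-K\zeta\|_\infty=O_p(N^{-1/2}).$$

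Moreover, $\|A\|=O_p(\sqrt V)$ and $\|\eta\|=O_p(\sqrt N)$. By the triangle inequality, the square roots of $\sum_k\hat y_k^2A_k^2$ and of

$$\sum_k\eta_k^2\big(w_k+(K\zeta)_k\big)^2\tag{6.4}$$

differ by $o_p(\sqrt V)$.

Expand the square in (6.4), and note that $(K\zeta)_k$ is independent of $\eta_k$. The terms containing $w_k^2$ are covered by (6.3). The remaining terms have $L^{p/4}$ norm $O(|w_k|q^{-1/2}+q^{-1})$, so they are covered by (6.2). Hence

$$\sum_k\hat y_k^2A_k^2=\sum_kw_k^2E\eta_k^2+\sum_{k,l}K_{kl}^2E\eta_k^2\,E\zeta_l^2+o_p(V).$$

In the second sum of $\hat V$, replace $\hat y_k\hat z_k$ by $\eta_k(\zeta_k+\mu_k)$. The error is at most

$$o_p(1)\sum_{k,l}K_{kl}^2(1+|\eta_k|)(1+|\eta_l|)=o_p(B).$$

After this replacement the block sums are bounded in $L^{p/4}$. By (6.2) and $K_{kk}=0$, the sum equals

$$\sum_{k,l}K_{kl}^2E[\eta_k\zeta_k]\,E[\eta_l\zeta_l]+o_p(V).$$

Adding the two parts gives $\hat V=V+o_p(V)$. $\Box$
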